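\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CRPS}{\mathrm{CRPS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Distributional regression with many covariates:\\
the minimax CRPS risk and its gap to point regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

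\begin{document}
\maketitle

\begin{abstract}
When the number of covariates is fixed, a H\"older continuous conditional distribution can be learned under the Continuous Ranked Probability Score (CRPS) at the same rate as a conditional mean. We show that this equivalence breaks down with many covariates, and we find how large the gap can be. For covariates uniform on $[0,1]^d$, we determine the minimax excess CRPS for every sample size $n\geq2$ and every dimension $d$, up to factors that depend on neither. In the Lipschitz case with $2\leq d\leq n\leq e^{\sqrt d}$, it is of order $(\log d/\log n)^{2/3}$, against $\log d/\log n$ for point regression. An explicit projection predictor is optimal. Nearest neighbor methods, kernel methods and axis-aligned forests have a worst-case excess risk bounded away from zero until $n$ is exponential in $d$. The power $2/3$ is the exact worst-case price of predicting a distribution. On any metric space and for any family of covariate distributions, a method that learns Lipschitz probabilities with mean squared error $r$ from $n$ observations can be converted, at exponential computational cost, into one that learns Lipschitz conditional distributions on $[0,1]$ with excess CRPS $O(r^{2/3})$ from $3n$ observations. For the energy score of a bounded $q$-variate response, the power is $(q+1)/(2q+1)$.
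\end{abstract}

\section{Introduction}

Statistical postprocessing turns the output of a numerical weather model into a predictive distribution. Methods such as Quantile Regression Forests \citep{Meinshausen,Taillardat} and neural networks \citep{Rasp} owe much of their skill to the use of dozens of covariates, and they are usually compared by the Continuous Ranked Probability Score (CRPS; \citealp{Matheson}). A basic question for the forecaster is how much more data a whole distribution requires than a point forecast.

\citet{Pic} gave a first answer. For conditional distributions that are $h$-H\"older in $d$ covariates, the minimax excess CRPS is of order $n^{-2h/(2h+d)}$, which is the rate of point regression \citep{Stone}. Similar conclusions have since been reached for the Wasserstein distance on the line \citep{DMP}, for isotonic and trend filtering models \citep{Padilla}, and for the energy score of a multivariate response \citep{Kunkel}. The number of covariates is fixed in these results, and the constants may depend on it. They say little about postprocessing with many covariates: for $h=1$, $d=40$ and $n=10^6$, the quantity $n^{-2h/(2h+d)}$ exceeds $1/2$.

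More is known for point regression in high dimension. For Lipschitz functions with Gaussian noise and a uniform or Gaussian design, \citet{BK} showed that the minimax risk is of order $\log d/\log n$ when $d^5\leq n\leq e^{c\sqrt d\log d}$. \citet{Hsu} had related the approximation of such functions on the cube to the number of lattice points in a ball. \citet{Liu} obtained sharp rates for Lipschitz operators under product measures, with lower bounds that involve the output dimension. Distribution functions form an infinite-dimensional set, but monotonicity makes this set small, and we know of no result on how these two features balance.

We determine the minimax excess CRPS on the class of \citet{Pic}, under the uniform design, jointly in $n$ and $d$. In the Lipschitz case it is of order $\min\{d\,r_n,\,r_n^{2/3}\}$, where $r_n$ is the minimax risk of point regression, which we also determine for all $n$ and $d$. Distributional regression is therefore strictly harder than point regression in high dimension. We then prove that, for bounded responses, no covariate space and no family of designs produces a gap larger than this power $2/3$, provided the sample size is tripled. Both results have the same source. At accuracy $\varepsilon$, a distribution function behaves like a vector with about $1/\varepsilon$ coordinates, and each coordinate can depend on the covariates in a different way.

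Section~\ref{sec:prelim} fixes the notation and defines the projection predictor. Section~\ref{sec:rate} states the minimax risk under the uniform design, with the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:any} treats arbitrary designs, Section~\ref{sec:forests} local averages and forests, and Section~\ref{sec:energy} the energy score. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributional regression and the CRPS}

Let $(X,Y)$ have distribution $P$, and let $F^\ast_x(z)=P(Y\leq z\mid X=x)$. The distribution of $X$ is called the design. A predictor $x\mapsto\hat F_{n,x}$ is built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(\R)$, and $H_y(z)=\mathbf 1_{y\leq z}$. Then
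\[
\CRPS(F,y)=\|F-H_y\|^2 .
\]
When $Y$ is integrable, the expected score of $\hat F_n$ at a new observation exceeds that of $F^\ast$ by the \emph{excess risk}
\[
\mathcal E_P(\hat F_n)=\E\,\|\hat F_{n,X}-F^\ast_X\|^2 .
\]
This is least squares regression in a Hilbert space. The response $Z=H_Y-H_0\in L^2(\R)$ has conditional mean $F_x^\ast-H_0$ and total conditional variance $\int F_x^\ast(1-F_x^\ast)$.

\subsection{Minimax risks}

The minimax risk on a class $\mathcal D$ of distributions is
\[
\cR_n(\mathcal D)=\inf_{\hat F_n}\sup_{P\in\mathcal D}\mathcal E_P(\hat F_n).
\]
We write $a\lesssim b$ if $a\leq\kappa b$ for an \emph{absolute} constant $\kappa$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Any dependence of $\kappa$ on a parameter is shown by a subscript. In particular, $\kappa$ never depends on $n$ or $d$.

\subsection{The projection predictor}

For $k\in\{0,1,2,\dots\}^d$, let $\varphi_k(x)=\prod_{j:k_j\neq0}\sqrt2\cos(\pi k_jx_j)$. These functions form an orthonormal basis of $L^2([0,1]^d)$. For real $\lambda\geq1$, set
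\[
K_\lambda(x,x')=\sum_{|k|^2<\lambda}\varphi_k(x)\varphi_k(x'),
\qquad
N_d(\lambda)=\#\{k\in\mathbb Z^d:|k|^2<\lambda\}.
\]
Note that $N_d$ counts vectors with entries of both signs, and that $N_d(1)=1$. For $n\geq2$, consider
\begin{equation}\label{eq:proj}
\tilde F_{n,x}=H_{Y_n}+\frac1{n-1}\sum_{i=1}^{n-1}K_\lambda(x,X_i)\,(H_{Y_i}-H_{Y_n}).
\end{equation}
This is a weighted empirical distribution function whose weights sum to one but can be negative. The \emph{projection predictor} $\hat F^\lambda_{n,x}$ is the distribution function closest to $\tilde F_{n,x}$ in $L^2(\R)$. It is obtained by isotonic regression followed by truncation to $[0,1]$.

The kernel is cheap to evaluate. It is the sum of the coefficients of degree less than $\lambda$ of
\[
t\mapsto\prod_{j=1}^d\Big(1+2\sum_{1\leq l<\sqrt\lambda}t^{l^2}\cos(\pi lx_j)\cos(\pi lx_j')\Big),
\]
which takes $O(d\lambda^{3/2})$ operations.

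\section{Main results}

\subsection{Optimal minimax rate in every dimension}\label{sec:rate}

We use the class of \citet{Pic}, restricted to the design that appears in their lower bound.

\begin{definition}
For $h\in(0,1]$ and $C,M>0$, the class $\cU^{(h,C,M)}$ consists of the distributions $P$ such that:
\begin{enumerate}
\item[i)] $X$ is uniform on $[0,1]^d$;
\item[ii)] $\int_\R F^\ast_x(z)(1-F^\ast_x(z))\,\rmd z\leq M$ for all $x\in[0,1]^d$;
\item[iii)] $\|F^\ast_x-F^\ast_{x'}\|\leq C|x-x'|^h$ for all $x,x'\in[0,1]^d$.
\end{enumerate}
\end{definition}

The benchmark is the minimax mean squared error $r_n^{(h,C,M)}$ for estimating $f(x)=\E[Y\mid X=x]$ when $X$ is uniform on $[0,1]^d$, $\mathrm{Var}(Y\mid X)\leq M$ and $|f(x)-f(x')|\leq C|x-x'|^h$. Define
\begin{equation}\label{eq:psi}
m_\lambda=\Big(\frac{M\lambda^h}{C^2}\Big)^{\frac1{2+h}},
\qquad
\psi(\lambda)=C^2\Big(\frac{\min\{d,m_\lambda\}}{\lambda}\Big)^h .
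\end{equation}

\begin{theorem}\label{th:main}
Let $h\in(0,1]$ and $0<C^2\leq M$. For all $n\geq2$ and $d\geq1$,
\[
\cR_n(\cU^{(h,C,M)})\asymp\inf_{\lambda\geq1}\Big\{\psi(\lambda)+\frac{MN_d(\lambda)}n\Big\},
\qquad
r_n^{(h,C,M)}\asymp\inf_{\lambda\geq1}\Big\{\frac{C^2}{\lambda^h}+\frac{MN_d(\lambda)}n\Big\}.
\]
\end{theorem}

The two formulas differ only through $\min\{d,m_\lambda\}$, which acts as the effective dimension of the response. The infima can be evaluated in terms of
\[
\Lambda=
\begin{cases}
1+\dfrac{\log n}{\log(ed/\log n)}&\text{if }\log n\leq d,\\[2ex]
d\,n^{2/(2h+d)}&\text{if }\log n>d.
\end{cases}
\]

\begin{corollary}\label{cor:explicit}
For all $h\in(0,1]$, $n\geq2$ and $d\geq1$,
\[
\cR_n(\cU^{(h,1,1)})\asymp\min\Big\{n^{-\frac{2h}{2h+d}},\ \Lambda^{-\frac{2h}{2+h}}\Big\},
\qquad
r_n^{(h,1,1)}\asymp\Lambda^{-h}.
\]
Consequently, with $r_n=r_n^{(h,1,1)}$, we have $\cR_n(\cU^{(h,1,1)})\asymp\min\{d^hr_n,\ r_n^{2/(2+h)}\}$.
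\end{corollary}

The classical rate $n^{-2h/(2h+d)}$ takes over only at $n=d^{2+d/h}$. For $2\leq d\leq n\leq e^{\sqrt d}$, we have $\Lambda\asymp\log n/\log d$, so that
\[
\cR_n(\cU^{(h,1,1)})\asymp\Big(\frac{\log d}{\log n}\Big)^{\frac{2h}{2+h}},
\qquad
r_n^{(h,1,1)}\asymp\Big(\frac{\log d}{\log n}\Big)^{h}.
\]
In terms of sample size, the gap is large. Take $h=1$, a small $\varepsilon>0$ and $d\geq\varepsilon^{-4}$. A risk of $\varepsilon$ then costs $d^{\Theta(1/\varepsilon)}$ observations in point regression, and $d^{\Theta(1/\varepsilon^{3/2})}$ observations in distributional regression.

\begin{remark}
Multiplying $Y$ by $a>0$ multiplies $C^2$, $M$ and the excess CRPS by $a$. Hence, for all $C,M>0$, the ratio $\cR_n(\cU^{(h,C,M)})/\cR_n(\cU^{(h,1,1)})$ lies between $\min\{C^2,M\}$ and $\max\{C^2,M\}$. Corollary~\ref{cor:explicit} thus gives the dependence on $(n,d)$ for every $C$ and $M$.
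\end{remark}

\begin{remark}
Some restriction on the design is needed to learn anything when $n\leq2^{d-1}$. If $X$ is uniform on the vertices of the cube, condition iii) with $C=1$ does not constrain a binary response, and at least half of the vertices are unobserved.
\end{remark}

Theorem~\ref{th:main} is proved in two steps: an upper bound for the projection predictor, and a lower bound for all predictors.

\subsection{Upper bound for the projection model}\label{sec:upper}

\begin{proposition}\label{pp:upper}
Let $C^2\leq M$, $n\geq2$ and $\lambda\geq1$. For every $P\in\cU^{(h,C,M)}$,
\[
\mathcal E_P(\hat F_n^\lambda)\lesssim\psi(\lambda)+\frac{MN_d(\lambda)}n .
\]
Moreover, $r_n^{(h,C,M)}\lesssim C^2\lambda^{-h}+MN_d(\lambda)/n$.
\end{proposition}

The difficulty lies in the bias. Approximating distribution functions on $[0,1]$ to accuracy $\varepsilon$ by a truncated Fourier series takes about $\varepsilon^{-2}$ coefficients, and treating them one at a time gives a suboptimal exponent. However, the metric entropy of this set is only of order $\varepsilon^{-1}$. We use this to approximate $x\mapsto F_x^\ast$ by a Lipschitz map that factors through a space of dimension about $\varepsilon^{-1}$. The tools are dimension reduction and Lipschitz extension, combined as in \citet{JL}. The factorization appears only in the analysis.

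\subsection{Lower minimax bound}\label{sec:lower}

Binary responses suffice for the lower bound of \citet{Pic}. Here they give only the rate of point regression, and we need conditional densities whose shape varies in many directions.

\begin{proposition}\label{pp:lower}
Let $C^2\leq M$, $n\geq1$ and $\lambda\geq1$. Then
\[
\cR_n(\cU^{(h,C,M)})\gtrsim\frac Mn+\min\Big\{\psi(\lambda),\frac{MN_d(\lambda)}n\Big\},
\]
even if the class is restricted to $Y\in[0,M]$. The same bound holds for $r_n^{(h,C,M)}$ with $C^2\lambda^{-h}$ in place of $\psi(\lambda)$, even for $Y\in\{0,\sqrt M\}$.
\end{proposition}

The proof shows that a vector-valued Gaussian trigonometric polynomial is close to a Lipschitz map. Related random constructions are used by \citet{BK} and \citet{Liu}. Ours loses only an absolute constant, whatever the frequency and the dimensions.

To deduce Theorem~\ref{th:main}, let $\lambda$ be the smallest element of $\{1,2,4,\dots\}$ such that $MN_d(\lambda)/n\geq\psi(\lambda)$. If $\lambda=1$, the infimum in the theorem is at most $2M/n$. Otherwise it is at most $2\psi(\lambda/2)\leq4\psi(\lambda)$. In both cases Proposition~\ref{pp:lower} matches Proposition~\ref{pp:upper}. The argument for point regression is the same.

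\subsection{Arbitrary designs}\label{sec:any}

Meteorological covariates are dependent, their distribution is unknown, and they may be whole fields or ensembles. The next result allows all of this.

Let $(\mathcal X,\rho)$ be a separable metric space and $\cP$ a nonempty family of Borel probability measures on it. Let $\cR_n[\cP]$ be the minimax excess CRPS under the conditions
\[
P_X\in\cP,\qquad Y\in[0,1],\qquad\|F^\ast_x-F^\ast_{x'}\|\leq\rho(x,x')\ \text{ for all }x,x'.
\]
H\"older conditions correspond to $\rho(x,x')=C|x-x'|^h$. Let $r_n[\cP]$ be the minimax mean squared error for estimating $p(x)=P(Y=1\mid X=x)$ when $P_X\in\cP$, $Y\in\{0,1\}$ and $p$ is $1$-Lipschitz for $\rho$.

\begin{theorem}\label{th:any}
For every $(\mathcal X,\rho)$, every $\cP$ and every $n\geq1$,
\[
r_n[\cP]\leq\cR_n[\cP]
\qquad\text{and}\qquad
\cR_{3n}[\cP]\lesssim r_n[\cP]^{2/3}.
\]
\end{theorem}

The first inequality is the binary reduction of \citet{Pic}. The second is its converse, and it is sharp at every sample size and every level of risk between $1/n$ and $1$. To see this, take the uniform design with $d\geq n\geq2$ and $\rho(x,x')=C|x-x'|$, where $1/n\leq C^2\leq1$. Propositions~\ref{pp:upper} and~\ref{pp:lower}, with $\lambda=1$ and $\lambda=2$ respectively, give $r_n[\cP]\asymp C^2$ and $\cR_{3n}[\cP]\asymp C^{4/3}$. Point regression can thus have risk of order $1/n$ while distributional regression has risk of order $n^{-2/3}$.

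The proof uses the point regression method as a black box. We would like to apply it to about $1/\varepsilon$ Lipschitz functionals of $F^\ast_x$. These functionals are nonlinear, so the data provide no unbiased labels for them. We therefore run the method on all possible labels, an idea used by \citet{Hopkins} in agnostic learning. Aggregating so many candidates with a uniform prior would be too costly. Instead, we use two blocks of covariates and let the candidate fitted on each block assign a likelihood to the labels of the other. The resulting exponential weights are analyzed by a change of measure, in the spirit of \citet{Zhang}.

\subsection{Local averages and forests}\label{sec:forests}

\citet{Pic} proved that kernel predictors, and $k$-nearest neighbor predictors when $d\geq2$, are rate optimal for fixed $d$. They asked whether forests are too. None of these methods is optimal uniformly in $d$.

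Call a predictor a \emph{local average} if $\hat F_{n,x}=\sum_iw_i(x)H_{Y_i}$, with probability weights that depend only on $x$, on $X_1,\dots,X_n$ and on independent randomness. Call it a \emph{forest} if it is an average of any number of predictors, each constant on the cells of a partition of $[0,1]^d$ into at most $n$ axis-aligned boxes. The partitions and the predictions in the cells may depend on the data in any way. This covers Quantile Regression Forests and Distributional Random Forests \citep{Cevid}.

\begin{proposition}\label{pp:forests}
If $\log n\leq d/700$, every local average and every forest satisfies
\[
\sup_{P\in\cU^{(h,1,1)}}\mathcal E_P(\hat F_n)\gtrsim1 .
\]
\end{proposition}

By contrast, the minimax risk tends to zero, for fixed $h$, as soon as $\log n/\log(d+1)\to\infty$. The obstruction in Proposition~\ref{pp:forests} already occurs for binary responses. For forests, the argument is a continuous version of an inequality of \citet{OS}; see \citet{Tan} for related lower bounds for single trees.

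\subsection{The energy score}\label{sec:energy}

Let $Y$ take values in a closed ball of diameter $1$ in $\R^q$. The energy score \citep{GR} of a distribution $Q$ is
\[
\mathrm{ES}(Q,y)=\E|Y'-y|-\tfrac12\E|Y'-Y''|,
\]
where $Y'$ and $Y''$ are independent with law $Q$. Its divergence is the square of a Hilbertian distance, which we use in place of $\|F-F'\|$ in the regularity conditions above. For fixed $d$, the minimax rate of \citet{Kunkel} does not depend on $q$. With many covariates, $q$ enters the exponent.

\begin{theorem}\label{th:energy}
Let $Y$ be bounded as above. For the uniform design on $[0,1]^d$ and conditional distributions that are $h$-H\"older with constant $1$, the minimax excess energy score satisfies, for all $n\geq2$ and $d\geq1$,
\[
\cR^{\mathrm{ES}}_n\asymp_q\min\Big\{n^{-\frac{2h}{2h+d}},\ \Lambda^{-\frac{h(q+1)}{q+1+qh}}\Big\}.
\]
For any $(\mathcal X,\rho)$ and $\cP$ as in Section~\ref{sec:any}, we have $\cR^{\mathrm{ES}}_{3n}[\cP]\lesssim_q r_n[\cP]^{(q+1)/(2q+1)}$.
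\end{theorem}

The first statement with $h=1$ shows that the exponent in the second is optimal.

\section{Conclusion and Discussion}\label{sec:conclusion}

With few covariates, a predictive distribution can be learned as fast as a point forecast. With many, it cannot. Under Lipschitz regularity and for bounded responses, the worst-case price is the power $2/3$ of Theorem~\ref{th:any}. The uniform design pays this price in full until the sample size reaches $d^{d+2}$. Neither heavy tails nor atoms are responsible, since the conditional densities that produce the gap lie between $2/3$ and $4/3$ on $[0,1]$.

Our results have limits. The explicit rates concern the uniform design, and the absolute constants have not been optimized. The predictor behind Theorem~\ref{th:any} averages exponentially many candidates, and we do not know whether an efficient black-box reduction exists. Proposition~\ref{pp:forests} is a worst-case statement in high dimension. It does not address forests for fixed $d$, or when only a few covariates matter.

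\appendix

\section{Proof of Proposition~\ref{pp:upper}}\label{app:upper}

Throughout the Appendix, $\cH$ is a separable Hilbert space with norm $\|\cdot\|$. For a map $f$ on the cube, we write $\|f\|_2^2=\int\|f(x)\|^2\rmd x$. We let $\Pi_\lambda$ be the orthogonal projection onto the span of $\{\varphi_k:|k|^2<\lambda\}$, with coefficients in $\cH$, and put $\beta_\lambda(f)=\|f-\Pi_\lambda f\|_2^2$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We also use the following entropy bound \citep[Theorem 2.7.5, rescaled]{VW}. Monotone functions on an interval of length $l$, with values in a given interval of length $a$, have for every $\eta>0$ an $\eta$-net in $L^2$ of log-cardinality
\begin{equation}\label{eq:monotone}
\lesssim a\sqrt l/\eta .
\end{equation}
By doubling the radius, a net for a set yields a net for any subset that is contained in that subset.

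\begin{lemma}\label{lem:JL}
Let $m\geq1$ and let $S\subset\cH$ be nonempty with at most $e^m$ points. There are an integer $m'\lesssim m$, a $1$-Lipschitz map $\Phi:\cH\to\R^{m'}$ and a $2$-Lipschitz map $\Psi:\R^{m'}\to\conv S$ such that
\[
\|\Psi(\Phi(z))-z\|\leq3\dist(z,S)\qquad\text{for all }z\in\cH.
\]
\end{lemma}

\begin{proof}
The lemma of \citet{JL} gives $\Phi:S\to\R^{m'}$ with $\frac12\|z-z'\|\leq|\Phi(z)-\Phi(z')|\leq\|z-z'\|$. Extend $\Phi$ and its inverse by Kirszbraun's theorem. Let $\Psi$ be the second extension followed by the projection onto $\conv S$. The map $\Psi\circ\Phi$ is $2$-Lipschitz and fixes every point of $S$, which gives the inequality.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $f:[0,1]^d\to\cH$ be $h$-H\"older with constant $C$. Let $\delta>0$, $\varepsilon=C\delta^h$ and $m\geq1$. Suppose that $A\subset[0,1]^d$ is nonempty and that $f(A)$ contains an $\varepsilon$-net of itself with at most $e^m$ points. Then there is a map $g:[0,1]^d\to\conv f(A)$ such that
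\[
\|f(x)-g(x)\|\leq7\varepsilon\quad\text{for }x\in A,
\qquad
\beta_\lambda(g)\lesssim\frac{\min\{m,d\}\,\varepsilon^2}{\lambda\delta^2}.
\]
Moreover, $\beta_\lambda(f)\lesssim C^2(d/\lambda)^h$, and $\beta_\lambda(f)\lesssim C^2\lambda^{-h}$ if $\cH=\R$.
\end{lemma}

\begin{proof}
Let $g$ be a Lipschitz map with finite-dimensional range and cosine coefficients $g_k$. Integration by parts in $x_j$ and Bessel's inequality give $\pi^2\sum_kk_j^2\|g_k\|^2\leq\|\partial_jg\|_2^2$. Therefore
\begin{equation}\label{eq:sobolev}
\beta_\lambda(g)\leq\frac1{\pi^2\lambda}\sum_{j=1}^d\|\partial_jg\|_2^2 .
\end{equation}

On a maximal $\delta$-separated subset of $A$, the map $f$ is Lipschitz with constant $C\delta^{h-1}=\varepsilon/\delta$. Let $\tilde f$ be a Kirszbraun extension of this restriction. Then $\|f-\tilde f\|\leq2\varepsilon$ on $A$. Apply Lemma~\ref{lem:JL} to the net, and put $u=\Phi\circ\tilde f$ and $g=\Psi\circ u$. On $A$,
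\[
\|g-f\|\leq2\|\tilde f-f\|+\|\Psi\circ\Phi\circ f-f\|\leq7\varepsilon .
\]
Almost everywhere, the Jacobian of $u$ has rank at most $\min\{m',d\}$ and operator norm at most $\varepsilon/\delta$. Thus
\[
\sum_j\|\partial_jg\|^2\leq4\sum_j|\partial_ju|^2\leq4\min\{m',d\}\,\varepsilon^2/\delta^2 ,
\]
and \eqref{eq:sobolev} gives the bound on $\beta_\lambda(g)$.

For the last two claims, take $A=[0,1]^d$, so that $f(A)$ is compact and has a finite net, and use
\begin{equation}\label{eq:split}
\beta_\lambda(f)\leq2\|f-g\|_2^2+2\beta_\lambda(g).
\end{equation}
The choice $\delta^2=d/\lambda$ gives the first claim. If $\cH=\R$, take $g=\tilde f$ instead, for which $|\nabla g|\leq\varepsilon/\delta$, and $\delta^2=1/\lambda$.
\end{proof}

\begin{lemma}\label{lem:cdf}
If $C\leq1$ and $P\in\cU^{(h,C,1)}$, the map $f(x)=F^\ast_x-H_0$ satisfies $\beta_\lambda(f)\lesssim\psi(\lambda)$.
\end{lemma}

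\begin{proof}
Put $m=m_\lambda\geq1$, so that $C^2(m/\lambda)^h=m^{-2}$. By Lemma~\ref{lem:bias}, it suffices to show that $\beta_\lambda(f)\lesssim m^{-2}$.

\emph{Step 1: location.} Let $\theta(x)$ be the smallest median of $F^\ast_x$. Then
\begin{equation}\label{eq:median}
\|F^\ast_x-H_{\theta(x)}\|^2=\int\min\{F^\ast_x,1-F^\ast_x\}^2\leq\int F^\ast_x(1-F^\ast_x)\leq1 .
\end{equation}
Since $\|H_y-H_{y'}\|^2=|y-y'|$, it follows that $|\theta(x)-\theta(x')|^{1/2}\leq2+|x-x'|^h$. Let $\theta_0$ be a median of $\theta(X)$. The sets $A_+=\{\theta\geq\theta_0\}$ and $A_-=\{\theta\leq\theta_0\}$ have volume at least $1/2$. Comparing $x$ with the points on the other side of $\theta_0$, we obtain
\[
D(x):=\|F^\ast_x-H_{\theta_0}\|\leq4+\max\{\dist(x,A_+),\dist(x,A_-)\}.
\]
A subset $B$ of the cube with volume at least $1/2$ satisfies $P(\dist(X,B)\geq t)\leq e^{-\pi t^2}$ \citep[Proposition 2.8]{Ledoux}. Hence $\E D(X)^4\lesssim1$.

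\emph{Step 2: entropy.} Let $A=\{x:D(x)\leq m\}$. We claim that $f(A)$ has a $(1/m)$-net of log-cardinality $\lesssim m$. By \eqref{eq:median}, $|\theta(x)-\theta_0|\leq(m+1)^2$ on $A$, so the medians lie in $O(m^2)$ intervals of length $1$. By translation, it is enough to cover the functions $F$ with $\int F(1-F)\leq1$ and median $\theta\in[0,1]$.

For such an $F$ and $t>0$, we have $1\geq\int_\theta^{\theta+t}F(1-F)\geq\frac t2(1-F(\theta+t))$. In the same way, $F(\theta-t)\leq2/t$. On each interval $\pm[2^j,2^{j+1}]$ with $j\geq1$, the values of $F$ therefore lie in a fixed interval of length $4\cdot2^{-j}$. Apply \eqref{eq:monotone} on these intervals with $\eta=c\,2^{-j/4}/m$, and on $[-2,2]$ with $\eta=c/m$, where $c$ is a small absolute constant. The squared radii sum to at most $(2m)^{-2}$. The log-cardinalities sum to $\lesssim m\sum_{j\geq0}2^{-j/4}\lesssim m$. This proves the claim.

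\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:bias} with $\delta^2=m/\lambda$, so that $\varepsilon=1/m$. If $A$ is empty, take $g=H_{\theta_0}-H_0$ instead. We obtain $\beta_\lambda(g)\lesssim m^{-2}$ and $\|f-g\|\leq7/m$ on $A$. All values of $g$ are within $m$ of $H_{\theta_0}-H_0$, so $\|f-g\|\leq2D$ outside $A$. Consequently,
\[
\|f-g\|_2^2\leq49m^{-2}+4m^{-2}\,\E D(X)^4\lesssim m^{-2},
\]
and \eqref{eq:split} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $X$ be uniform on the cube. Let $Z\in\cH$ have a conditional mean $f$ that is $h$-H\"older with constant at most $1$, and suppose that $\E[\|Z-f(X)\|^2\mid X]\leq1$. Then
\[
\hat f(x)=Z_n+\frac1{n-1}\sum_{i<n}K_\lambda(x,X_i)(Z_i-Z_n)
\]
satisfies
\[
\E\|\hat f-f\|_2^2\leq\beta_\lambda(f)+\big(2+4\beta_1(f)\big)\frac{N_d(\lambda)}{n-1}.
\]
\end{lemma}

\begin{proof}
Since $\Pi_\lambda$ preserves constants, $\E[\hat f\mid Z_n]=\Pi_\lambda f$. By orthonormality and conditional independence,
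\[
\E\|\hat f-f\|_2^2\leq\beta_\lambda(f)+\frac1{n-1}\sum_{|k|^2<\lambda}\E\big[\varphi_k(X_1)^2\|Z_1-Z_n\|^2\big].
\]
We have $\E[\|Z_1-Z_n\|^2\mid X_1,X_n]\leq2+\|f(X_1)-f(X_n)\|^2$. Fix $k$ with $s$ nonzero entries, and let $X'$ be $X_1$ with the corresponding coordinates resampled. Then $\|f(X_1)-f(X')\|^2\leq s$. The pair $(X',X_n)$ is independent of $\varphi_k(X_1)$, and $\E\|f(X')-f(X_n)\|^2=2\beta_1(f)$. The term of index $k$ is therefore at most
\[
2+2s+4\beta_1(f)\leq\big(2+4\beta_1(f)\big)2^s .
\]
The sum of $2^s$ over the nonnegative $k$ with $|k|^2<\lambda$ equals $N_d(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:upper}]
Rescale $Y$ so that $M=1$ and $C\leq1$. Apply Lemma~\ref{lem:variance} to $Z=H_Y-H_0$, for which $\hat f=\tilde F_n-H_0$. Lemma~\ref{lem:cdf} gives $\beta_\lambda(f)\lesssim\psi(\lambda)$ and $\beta_1(f)\lesssim\psi(1)\leq1$. Projection onto the closed convex set of distribution functions cannot increase the distance to $F_x^\ast$. This proves the first bound. For point regression, take $Z=Y$ and use the last claim of Lemma~\ref{lem:bias}.
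\end{proof}

\section{Proof of Proposition~\ref{pp:lower}}\label{app:lower}

\begin{lemma}\label{lem:packing}
There is an absolute constant $c_0>0$ with the following property. For all integers $1\leq m\leq d$ and all $\lambda\geq1$, there are at least $8^{mN_d(\lambda)}$ maps
\[
u:[0,1]^d\to[-m^{-1/2},m^{-1/2}]^m
\]
that are Lipschitz with constant $\sqrt{\lambda/m}$ and satisfy $\|u-u'\|_2\geq c_0$ pairwise.
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian field.} Let $N=N_d(\lambda)$. For $x\in\R^d$, let $v(x)\in\R^N$ have coordinates
\[
v_k(x)=N^{-1/2}\big(\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)\big),
\qquad k\in\mathbb Z^d,\ |k|^2<\lambda .
\]
The index set is invariant under sign changes and permutations of coordinates. Hence $v(x)\cdot v(x')=N^{-1}\sum_k\cos(2\pi k\cdot(x-x'))$, and $N^{-1}\sum_kkk^\top$ is the identity times a number at most $\lambda/d$. It follows that
\[
|v(x)|=1,\qquad|v(x)-v(x')|\leq\omega|x-x'|,\qquad\text{where }\omega=2\pi\sqrt{\lambda/d}.
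\]
Let $\Gamma$ be an $m\times N$ matrix of independent standard Gaussian variables, and let $W(x)=m^{-1/2}\Gamma v(x)$. The functions $\sqrt Nv_k$ are orthonormal on the cube. So $\sqrt{mN}\,W$ is a standard Gaussian vector in a subspace of $L^2([0,1]^d;\R^m)$ of dimension $mN$. Bounding the Gaussian density by its maximum, and the volume of the unit ball of $\R^p$ by $(2\pi e/p)^{p/2}$, we get
\begin{equation}\label{eq:smallball}
P(\|W-u\|_2\leq1/30)\leq(\sqrt e/30)^{mN}\leq16^{-mN}
\qquad\text{for every fixed }u .
\end{equation}

\emph{Step 2: oscillations.} Fix $x$ and $s>0$. Consider the Gaussian process $y\cdot\Gamma(v(x+t)-v(x))$, indexed by $y\in\R^m$ and $t\in\R^d$ with $|y|\leq1$ and $|t|\leq s$. Its increments have variance at most $2\omega^2(s^2|y-y'|^2+|t-t'|^2)$. This is the increment variance of $\sqrt2\,\omega(s\,\xi\cdot y+\xi'\cdot t)$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors. By the Sudakov--Fernique inequality, the centered Gaussian process with smaller increments has the smaller expected supremum. As $m\leq d$, this gives
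\begin{equation}\label{eq:osc}
\E\sup_{|t|\leq s}|W(x+t)-W(x)|\leq\frac{\sqrt2\,\omega s(\sqrt m+\sqrt d)}{\sqrt m}\leq\frac{18s}{s_0},
\qquad\text{where }s_0=\sqrt{m/\lambda}.
\end{equation}

\emph{Step 3: Lipschitz approximation.} Let $\tau\geq1$ and an integer $J\geq\tau$ be constants to be chosen, and put $s_j=2^{-j}s_0$ and $L=2J^2/s_0$. Let $\mathcal A$ be the set of $L$-Lipschitz maps from $[0,1]^d$ to $I=[-\tau/\sqrt m,\tau/\sqrt m]^m$. Let $\bar W(x)$ be the projection of $W(x)$ onto $I$, and define
\[
A=\Big\{x\in[0,1]^d:\ \sum_{j=0}^J\frac1{s_j}\sup_{|t|\leq s_j}|W(x+t)-W(x)|\leq\frac{J^2}{s_0}\Big\}.
\]
By \eqref{eq:osc} and Markov's inequality, the complement of $A$ has expected volume at most $18(J+1)/J^2$. For $x\in A$ and any $x'$,
\[
|\bar W(x)-\bar W(x')|\leq L\max\{|x-x'|,s_J\}.
\]
Indeed, if $|x-x'|\leq s_0$, use the smallest $s_j\geq|x-x'|$ with $j\leq J$. Otherwise use $|\bar W|\leq\tau\leq J^2$.

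In particular, $\bar W$ is $L$-Lipschitz on a maximal $s_J$-separated subset of $A$. Extend this restriction by Kirszbraun's theorem and project onto $I$. The result is a map $u\in\mathcal A$ with $|u-\bar W|\leq2Ls_J=4J^22^{-J}$ on $A$, and $|u-\bar W|\leq2\tau$ everywhere. If $A$ is empty, take $u=0$. Each coordinate of $\sqrt m\,W(x)$ has the law of a standard Gaussian variable $\zeta$. For the distance induced by $\|\cdot\|_2$, we conclude that
\[
\E\dist(W,\mathcal A)\leq\big(\E(|\zeta|-\tau)_+^2\big)^{1/2}+4J^22^{-J}+\frac{2\tau\sqrt{18(J+1)}}J .
\]
Choose $\tau$, and then $J$, so that the right-hand side is at most $1/120$. Both are absolute constants, and $\dist(W,\mathcal A)\leq1/60$ with probability at least $1/2$.

\emph{Step 4: counting.} The set $\mathcal A$ is compact. Let $\mathcal A_0$ be a maximal $(1/60)$-separated subset. With probability at least $1/2$, the field $W$ lies within $1/30$ of $\mathcal A_0$. By \eqref{eq:smallball}, $\#\mathcal A_0\geq16^{mN}/2\geq8^{mN}$. Divide the elements of $\mathcal A_0$ by $2J^2$.
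\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:lower}]
Rescale so that $M=1$ and $C\leq1$. If $Y\in\{0,1\}$, Jensen's inequality gives
\begin{equation}\label{eq:binary}
\|\hat F_{n,x}-F^\ast_x\|^2\geq(\hat p(x)-p(x))^2,
\qquad\hat p(x)=\int_0^1(1-\hat F_{n,x}(z))\,\rmd z,
\end{equation}
where $p(x)=P(Y=1\mid X=x)$. Taking $Y$ independent of $X$, the term $1/n$ is the usual lower bound for estimating a Bernoulli parameter.

For the other term, let $m=\min\{d,\lfloor m_\lambda\rfloor\}$. Then $m^{-2}\geq C^2(m/\lambda)^h\geq\psi(\lambda)/2$. Doubling a lattice vector and adding $1$ to its $j$-th coordinate is injective in the pair formed by the vector and $j$. Therefore
\[
N_d(9\lambda)\geq dN_d(\lambda)\geq mN_d(\lambda).
\]
Take the maps $u$ given by Lemma~\ref{lem:packing} with $9\lambda$ in place of $\lambda$. There are at least $8^{m^2N_d(\lambda)}$ of them.

Let $e_j$ equal $\sqrt m$ on the left half of $[(j-1)/m,j/m)$, $-\sqrt m$ on its right half, and $0$ elsewhere. These functions are orthonormal. Their primitives have disjoint supports and squared norm $1/(12m^2)$. Let $P_u$ have uniform design and conditional density
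\[
y\mapsto1+a\sum_{j=1}^mu_j(x)e_j(y)\quad\text{on }[0,1],
\qquad
a^2=\frac{m^2}9\min\Big\{C^2\Big(\frac m\lambda\Big)^h,\frac{N_d(\lambda)}n\Big\}.
\]
Since $a\leq1/3$, this density lies between $2/3$ and $4/3$, and condition ii) holds because $Y\in[0,1]$. Using $\min\{2,t\}\leq2t^h$, the conditional distribution functions satisfy
\[
\|F^u_x-F^u_{x'}\|=\frac{a\,|u(x)-u(x')|}{\sqrt{12}\,m}
\leq\frac am\Big(\frac{9\lambda}m\Big)^{h/2}|x-x'|^h\leq C|x-x'|^h .
\]
So $P_u\in\cU^{(h,C,1)}$. For $u\neq u'$, we have $\|F^u-F^{u'}\|_2\geq c_0a/(\sqrt{12}\,m)$.

We use Fano's inequality in the following form \citep[Section 15.3]{Wainwright}. If $T\geq2$ distributions are within Kullback--Leibler divergence $\kappa$ of a common one, every test between them has maximal error probability at least $1-(\kappa+\log2)/\log T$. Here, with $P_0$ uniform on $[0,1]^{d+1}$,
\[
\mathrm{KL}(P_u^n,P_0^n)\leq n\chi^2(P_u,P_0)=na^2\|u\|_2^2\leq m^2N_d(\lambda)/9 .
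\]
Every test therefore errs with probability at least $1/3$ under some $P_u$. Applying this to the test that selects the $F^u$ nearest to $\hat F_n$, we get $\max_u\mathcal E_{P_u}(\hat F_n)\gtrsim a^2/m^2$, which is the claim.

For point regression, repeat the argument with $m=1$, $Y\in\{0,1\}$ and $p(x)=(1+au(x))/2$. The $\chi^2$-divergence from the case $p=1/2$ is again $a^2\|u\|_2^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:cor}

Let $\bar\psi$ be any nonincreasing function on $[1,\infty)$ such that
\[
\lambda^{-h}\leq\bar\psi(\lambda)\leq\min\{1,(d/\lambda)^h\}
\qquad\text{and}\qquad
\bar\psi(t\lambda)\geq\bar\psi(\lambda)/t\quad\text{for }t\geq1.
\]
When $C=M=1$, both bias terms of Theorem~\ref{th:main} have these properties. We show that
\begin{equation}\label{eq:inf}
\inf_{\lambda\geq1}\{\bar\psi(\lambda)+N_d(\lambda)/n\}\asymp\bar\psi(\Lambda).
\end{equation}
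Put $\lambda_0=\max\{1,10^{-4}\Lambda\}$. It suffices to prove that
\begin{equation}\label{eq:counts}
N_d(\lambda_0)\leq4n\lambda_0^{-h}
\qquad\text{and}\qquad
N_d(4\Lambda)\geq n\min\{1,(d/\Lambda)^h\}.
\end{equation}
The first inequality gives the upper bound in \eqref{eq:inf} at $\lambda=\lambda_0$. The second gives the lower bound, on treating $\lambda\leq4\Lambda$ and $\lambda>4\Lambda$ separately.

The first inequality is trivial if $\lambda_0=1$, so we assume $\lambda_0>1$ when proving it. For every $\alpha>0$,
\[
N_d(\lambda)\leq e^{\alpha\lambda}\vartheta(\alpha)^d,
\qquad\text{where }\vartheta(\alpha)=\sum_{j\in\mathbb Z}e^{-\alpha j^2}\leq1+\sqrt{\pi/\alpha}.
\]
Also, $\vartheta(\alpha)\leq1+4e^{-\alpha}$ for $\alpha\geq1$.

\emph{Case $\log n\leq d$.} Put $t=\Lambda-1\leq\log n$ and $\alpha=\log(16d/\log n)$. Then $\vartheta(\alpha)^d\leq n^{1/4}$ and $\alpha+1\leq4\log(ed/\log n)$. If $\lambda_0>1$, then $\lambda_0\leq t/6$, and so
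\[
\lambda_0N_d(\lambda_0)\leq e^{(\alpha+1)\lambda_0}n^{1/4}\leq n .
\]
Next, let $s=\lceil t\rceil\leq d$. Count the vectors with $s$ entries in $\{\pm1,\pm2\}$ and all other entries zero. Since $s\mapsto(ed/s)^s$ increases on $(0,d]$,
\[
N_d(4\Lambda)\geq4^s\binom ds\geq(ed/s)^s\geq(ed/t)^t\geq n .
\]

\emph{Case $\log n>d$.} Put $w=n^{1/(2h+d)}\geq e^{1/3}$, so that $\Lambda=dw^2$ and $n(d/\Lambda)^h=w^d$. With $\alpha=1000/w^2$,
\[
N_d(10^{-4}\Lambda)\leq\Big(e^{0.1}\big(e^{-1/3}+\sqrt{\pi/1000}\big)w\Big)^d\leq(0.9w)^d\leq\frac{4w^d}d\leq4n\Lambda^{-h}.
\]
Counting the integer vectors in $[-w,w]^d$ gives $N_d(4\Lambda)\geq w^d$.

This proves \eqref{eq:counts}, and hence \eqref{eq:inf}. Theorem~\ref{th:main} now gives $r_n^{(h,1,1)}\asymp\Lambda^{-h}$ and
\[
\cR_n(\cU^{(h,1,1)})\asymp\min\{(d/\Lambda)^h,\Lambda^{-2h/(2+h)}\}.
\]
Finally, $(d/\Lambda)^h$ can be replaced by $n^{-2h/(2h+d)}$ in this minimum. The two are equal if $\log n>d$, and both are at least $e^{-2}$ otherwise. \qed

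\section{Proof of Theorem~\ref{th:any}}\label{app:any}

The first inequality follows from \eqref{eq:binary}. For the second, note that $r_n[\cP]\leq1/4$. Fix $r\in(r_n[\cP],1]$ and a binary regression method that uses $n$ observations and has worst-case mean squared error at most $r$. We construct a predictor with excess risk $\lesssim r^{2/3}$.

\emph{Step 1: encoding.} Let $\cK$ be the set of distribution functions of laws on $[0,1]$. It is a convex subset of $L^2([0,1])$ of diameter $1$. Put $\varepsilon=r^{1/3}$. By \eqref{eq:monotone} and Lemma~\ref{lem:JL}, there are an integer $m\lesssim1/\varepsilon$, a $1$-Lipschitz map $\Phi:\cK\to\R^m$ and a $2$-Lipschitz map $\Psi:\R^m\to\cK$ such that $\|\Psi(\Phi(F))-F\|\leq3\varepsilon$ on $\cK$. After a translation, $\Phi$ takes values in $[0,1]^m$. Put $s=1/20$ and
\[
p_j(F)=\tfrac14+s\,\Phi_j(F)\in[\tfrac14,\tfrac34],\qquad1\leq j\leq m .
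\]

\emph{Step 2: the predictor.} Split the sample into three blocks of size $n$. From blocks $a=1,2$ we keep only the covariates $X^a_1,\dots,X^a_n$. For an array $b\in\{0,1\}^{n\times m}$, let $\hat p_j^{a,b}$ be the output of the binary method on the sample $(X^a_i,b_{ij})_{i\leq n}$. Define the candidate predictor
\[
G^{a,b}_x=\Psi\Big(\big((\hat p^{a,b}_j(x)-\tfrac14)/s\big)_{j\leq m}\Big)\in\cK .
\]
For a map $G:\mathcal X\to\cK$, let $Q^a_G(b)$ be the probability of $b$ when its entries are independent Bernoulli variables with parameters $p_j(G_{X_i^a})$. Let
\[
S(G)=\sum_{i\in\text{block }3}\big(\CRPS(G_{X_i},Y_i)-\CRPS(F^\ast_{X_i},Y_i)\big).
\]
Define
\[
w(b,b')=Q^1_{G^{2,b'}}(b)\;Q^2_{G^{1,b}}(b')\;\exp\Big(-\frac{S(G^{1,b})+S(G^{2,b'})}{16}\Big),
\qquad
\hat F=\frac{\sum_{b,b'}w(b,b')\,G^{1,b}}{\sum_{b,b'}w(b,b')} .
\]
The terms involving $F^\ast$ cancel in the ratio, so $\hat F$ is a function of the data. It does not use the design.

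Fix $P$ in the class, and write $\Delta(G)=\int\|G_x-F_x^\ast\|^2P_X(\rmd x)$. By convexity of $\Delta$ and Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\frac n{64}\Delta(\hat F)\leq\log T_1-\log T_0,
\end{equation}
where
\[
T_0=\sum_{b,b'}w(b,b'),\qquad
T_1=\sum_{b,b'}w(b,b')\,e^{n(\Delta(G^{1,b})+\Delta(G^{2,b'}))/64}.
\]

\emph{Step 3: auxiliary labels.} For the analysis only, draw arrays $B^1\sim Q^1_{F^\ast}$ and $B^2\sim Q^2_{F^\ast}$, independently given the data. Put $G^a=G^{a,B^a}$ and $\Delta_a=\Delta(G^a)$. The covariates of block $1$ with $B^1$, the covariates of block $2$ with $B^2$, and block $3$ are three independent collections.

Each function $x\mapsto p_j(F_x^\ast)$ is $1$-Lipschitz. Hence $(X_i^a,B_{ij}^a)_{i\leq n}$ is an i.i.d.\ sample from the binary model, and $\hat p_j^{a,B^a}$ has mean squared error at most $r$. It follows that
\begin{equation}\label{eq:ghost}
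\E\Delta_a\leq18\varepsilon^2+\frac{8mr}{s^2}\lesssim r^{2/3}.
\end{equation}

Consider the likelihood ratios
\[
\ell_1=\frac{Q^1_{G^2}(B^1)}{Q^1_{F^\ast}(B^1)},
\qquad
\ell_2=\frac{Q^2_{G^1}(B^2)}{Q^2_{F^\ast}(B^2)} .
\]
Between Bernoulli laws with parameters $p,p'\in[1/4,3/4]$, the Kullback--Leibler and $\chi^2$ divergences are at most $6(p-p')^2$. Moreover, $\sum_j(p_j(F)-p_j(F'))^2\leq s^2\|F-F'\|^2\leq s^2$ on $\cK$. Since $G^2$ is independent of the first collection, we obtain
\begin{equation}\label{eq:lr}
\E[-\log\ell_1\mid G^2]\leq6s^2n\Delta_2,
\qquad
\E[\ell_1^2\mid G^2]\leq\Big(\int e^{6s^2\|G^2_x-F^\ast_x\|^2}P_X(\rmd x)\Big)^n\leq e^{n\Delta_2/32}.
\end{equation}
The last step uses $e^t\leq1+2t$ on $[0,1]$ and $12s^2\leq1/32$. The same bounds hold with the indices $1$ and $2$ exchanged.

For a fixed $G$, each summand $U$ of $S(G)$ satisfies $|U|\leq1$, $\E U=\Delta(G)$ and $\E U^2\leq4\Delta(G)$. The inequality $e^t\leq1+t+t^2$ for $|t|\leq1$ gives $\E e^{-S(G)/8}\leq e^{-n\Delta(G)/16}$. Writing $\E_3$ for the expectation over block $3$, the Cauchy--Schwarz inequality yields
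\begin{equation}\label{eq:score}
\E_3\,e^{-(S(G^1)+S(G^2))/16}\leq e^{-n(\Delta_1+\Delta_2)/32}.
\end{equation}

\emph{Step 4: conclusion.} By the definition of $\ell_1$ and $\ell_2$,
\[
T_0=\E\big[\ell_1\ell_2\,e^{-(S(G^1)+S(G^2))/16}\,\big|\,\text{data}\big].
\]
The same formula holds for $T_1$ with the extra factor $e^{n(\Delta_1+\Delta_2)/64}$ inside the expectation. By \eqref{eq:score}, the Cauchy--Schwarz inequality and \eqref{eq:lr},
\[
\E T_1\leq\E\big[\ell_1\ell_2\,e^{-n(\Delta_1+\Delta_2)/64}\big]
\leq\Big(\E\big[\ell_1^2e^{-n\Delta_2/32}\big]\;\E\big[\ell_2^2e^{-n\Delta_1/32}\big]\Big)^{1/2}\leq1 .
\]
Thus $\E\log T_1\leq0$. By Jensen's inequality and \eqref{eq:lr},
\[
-\E\log T_0\leq\E\Big[-\log\ell_1-\log\ell_2+\frac{S(G^1)+S(G^2)}{16}\Big]
\leq\Big(6s^2+\frac1{16}\Big)n\,\E[\Delta_1+\Delta_2].
\]
Substituting in \eqref{eq:gibbs} gives $\E\Delta(\hat F)\leq5\,\E[\Delta_1+\Delta_2]$, which is $\lesssim r^{2/3}$ by \eqref{eq:ghost}. It remains to let $r$ decrease to $r_n[\cP]$. \qed

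\section{Proof of Proposition~\ref{pp:forests}}

For $\sigma\in\{-1,1\}^d$, let $S_\sigma(x)=d^{-1/2}\sum_j\sigma_j(x_j-\frac12)$. Let $Y\in\{0,1\}$ have conditional probability
\[
p_\sigma(x)=\tfrac12+\tfrac14\max\{-1,\min\{1,S_\sigma(x)\}\}.
\]
This distribution belongs to $\cU^{(h,1,1)}$. We have $\E S_\sigma^2=1/12$ and $\E S_\sigma^4\leq3/144$, so
\[
\E[S_\sigma(X)p_\sigma(X)]\geq\tfrac14\E[S_\sigma^2-S_\sigma^4]\geq\tfrac1{64}.
\]
Let $\sigma$ be uniform on $\{-1,1\}^d$, and define $\hat p\in[0,1]$ as in \eqref{eq:binary}. By the Cauchy--Schwarz inequality, the excess risk averaged over $\sigma$ is at least $12\big(\frac1{64}-\E[S_\sigma(X)\hat p(X)]\big)_+^2$. It therefore suffices to prove that
\begin{equation}\label{eq:corr}
\E[S_\sigma(X)\hat p(X)]\leq\frac12\sqrt{\frac{\log n}{6d}},
\end{equation}
because the right-hand side is at most $1/128$ when $\log n\leq d/700$.

\emph{Forests.} By linearity, it is enough to treat one partition, conditionally on $\sigma$ and the data. Let $B$ be the box containing $X$, with side lengths $l_1,\dots,l_d$. The coordinates of $X$ are independent and uniform given $B$. The law of total variance gives
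\[
\E\big[\E(S_\sigma\mid B)^2\big]=\frac1{12d}\,\E\sum_j(1-l_j^2)
\leq\frac1{6d}\,\E\log\frac1{\mathrm{vol}(B)}\leq\frac{\log n}{6d}.
\]
Since $\hat p$ is constant on $B$ and $|\hat p-\frac12|\leq\frac12$, inequality \eqref{eq:corr} follows.

\emph{Local averages.} The covariates and the weights are independent of $\sigma$. Let $c_i\in\R^d$ be the average of $\sigma\,p_\sigma(X_i)$ over $\sigma$. Bessel's inequality gives $|c_i|\leq1/4$. With $\bar X=X-(\frac12,\dots,\frac12)$,
\[
\E[S_\sigma(X)\hat p(X)]=\frac1{\sqrt d}\,\E\sum_iw_i(X)\,\bar X\cdot c_i
\leq\frac1{\sqrt d}\,\E\max_i\bar X\cdot c_i\leq\frac14\sqrt{\frac{\log n}{6d}} .
\]
The last step holds because, given the sample, each $\bar X\cdot c_i$ is sub-Gaussian with variance proxy $|c_i|^2/12$. \qed

\section{Proof of Theorem~\ref{th:energy}}

For a suitable constant $c_q$, the functions $\phi(y):\xi\mapsto c_q(e^{i\xi\cdot y}-1)|\xi|^{-(q+1)/2}$ in $\cH=L^2(\R^q;\mathbb C)$ satisfy $\|\phi(y)-\phi(y')\|^2=|y-y'|$ \citep{SR}. With $\phi(Q)=\int\phi\,\rmd Q$, we have $\mathrm{ES}(Q,y)=\|\phi(Q)-\phi(y)\|^2$. The problem is thus least squares regression with response $Z=\phi(Y)$. The conditional means lie in the set $\cK$ of all $\phi(Q)$ with $Q$ supported in the ball, which is compact and convex with diameter $1$. Put $\gamma=(q+1)/(2q)$. We need two facts about $\cK$.

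\emph{Entropy.} If a subset of a unit ball in a Hilbert space has covering numbers $O(\varepsilon^{-V})$, its closed convex hull has log-covering numbers $O(\varepsilon^{-2V/(V+2)})$ \citep{Carl}. The set of all $\phi(y)$ satisfies this with $V=2q$. So $\cK$ has $\varepsilon$-nets of log-cardinality $\lesssim_q\varepsilon^{-1/\gamma}$ for $\varepsilon\leq1$.

\emph{Perturbations.} Let $\nu$ be the uniform distribution on a cube inscribed in the ball. Given $m$, divide this cube into $b^q$ subcubes, where $b=\lceil m^{1/q}\rceil$. Fix a nonzero smooth function supported in the open unit cube, and apply the Laplacian to it $q$ times. Let $e_1,\dots,e_m$ be rescaled copies of the result on distinct subcubes, normalized in $L^2(\nu)$. They have mean zero, and $|e_j|\lesssim_q\sqrt m$.

For $u\in\R^m$, let $\hat e$ be the Fourier transform of the measure $\sum_ju_je_j\nu$, and let $I(t)=\int|\xi|^{2t}|\hat e(\xi)|^2\rmd\xi$. Plancherel's theorem and the disjointness of the supports give $I(t)\asymp_qb^{2t}|u|^2$ for $t\in\{-2q,0,1\}$. By H\"older's inequality, $I$ is log-convex. Let $t_0=-(q+1)/2$. Interpolating between $-2q$ and $0$ bounds $I(t_0)$ from above, and interpolating between $t_0$ and $1$ bounds it from below. Hence
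\begin{equation}\label{eq:bumps}
\Big\|\sum_ju_j\int\phi\,e_j\,\rmd\nu\Big\|\asymp_qm^{-\gamma}|u| .
\end{equation}

\emph{Uniform design.} Redefine $m_\lambda=\lambda^{h/(2\gamma+h)}$ and $\psi(\lambda)=(\min\{d,m_\lambda\}/\lambda)^h$. Apply Lemma~\ref{lem:bias} with $A=[0,1]^d$ and $\delta^2=m_\lambda/\lambda$. Then $\varepsilon=m_\lambda^{-\gamma}$, and the entropy at this radius is $\lesssim_qm_\lambda$. Together with the bound $\beta_\lambda(f)\lesssim(d/\lambda)^h$, this gives $\beta_\lambda(f)\lesssim_q\psi(\lambda)$. Lemma~\ref{lem:variance}, followed by projection onto $\cK$, yields $\cR_n^{\mathrm{ES}}\lesssim_q\psi(\lambda)+N_d(\lambda)/n$.

For the lower bound, let $m=\min\{d,\lfloor m_\lambda\rfloor\}$ and take the maps $u$ as in Appendix~\ref{app:lower}. Use the conditional densities $1+a\sum_ju_j(x)e_j$ with respect to $\nu$, where
\[
a^2=c\,m^{2\gamma}\min\{(m/\lambda)^h,N_d(\lambda)/n\}\leq c
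\]
and $c\leq1/9$ is a small constant depending on $q$. These densities are positive, and \eqref{eq:bumps} shows that the H\"older condition holds. Since $2\gamma\leq2$, we still have $na^2\leq m^2N_d(\lambda)/9$. Fano's inequality and \eqref{eq:bumps} give
\[
\cR_n^{\mathrm{ES}}\gtrsim_qa^2m^{-2\gamma}\gtrsim_q\min\{\psi(\lambda),N_d(\lambda)/n\}.
\]
Responses supported on two antipodal points give $\cR_n^{\mathrm{ES}}\gtrsim1/n$. The argument at the end of Section~\ref{sec:lower} and \eqref{eq:inf} now yield $\cR^{\mathrm{ES}}_n\asymp_q\psi(\Lambda)$. This is the stated rate, after the replacement made at the end of Appendix~\ref{app:cor}.

\emph{Arbitrary designs.} Apart from the entropy bound, Appendix~\ref{app:any} uses only that the score is a squared distance on a convex subset of a Hilbert space of diameter $1$. It therefore applies to the present $\cK$ with $m\lesssim_q\varepsilon^{-1/\gamma}$, and gives an excess risk $\lesssim_q\varepsilon^2+\varepsilon^{-1/\gamma}r$. Take $\varepsilon^2=r^{(q+1)/(2q+1)}$. \qed

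\end{document}
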